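\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\tail}{tail}

\title{Instance-Optimal Compressed Sensing\\ with Sparse Measurement Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jalal, Karmalkar, Dimakis and Price proved that, for every prior on a ball in $\R^n$, posterior sampling from dense Gaussian measurements competes with any matrix and any decoder. Their loss in the number of measurements is logarithmic in the radius of the ball. We show that $O(\log n)$ nonzero entries per column are enough, and we remove the dependence on the radius. In particular, a prior that can be recovered from $m$ dense Gaussian measurements can be recovered from $O(m)$ sparse ones. More generally, for $m\le n^{0.99}$ we determine up to constants the column sparsity needed with any larger number of rows. With sparse matrices, posterior sampling can lose its robustness to Wasserstein error in the prior. A correction step that does not use the prior restores it.
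\end{abstract}

\section{Introduction}

In Bayesian compressed sensing, a signal $x^*\in\R^n$ is drawn from a distribution $R$, and we observe
\[
y=Ax^*+\xi,\qquad A\in\R^{m\times n},\quad \xi\sim\cN(0,\tfrac{\sigma^2}{m}I_m).
\]
We call $\sigma$ the noise level, and we ask for an estimate with error $O(\sigma)$.

Jalal, Karmalkar, Dimakis and Price~\cite{JKDP} found one scheme that is nearly optimal for every $R$ supported in a ball of radius $r$. If some decoder succeeds with probability $1-\delta$ using some $m$-row matrix $A$, then posterior sampling succeeds with probability $1-O(\delta)$ using
\begin{equation}\label{eq:old}
O\Big(m\log\Big(1+\frac{mr^2\|A\|_\infty^2}{\sigma^2}\Big)+\log\frac1\delta\Big)
\end{equation}
i.i.d.\ Gaussian measurements. Here $\|A\|_\infty$ bounds the Euclidean norms of the rows.

A Gaussian matrix with $M$ rows takes $Mn$ operations to apply, and a change to one coordinate of the signal changes all $M$ measurements. For sparse signals this cost is avoidable: Count-Sketch~\cite{CCF} has $O(\log n)$ nonzero entries per column. But its decoder looks for large coordinates, and a general prior need not have any.

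The known proofs for general priors do not apply to such matrices. They take a union bound over a cover of $R$ with $e^{\Theta(M)}$ points, so each distance must be preserved with probability $1-e^{-\Omega(M)}$. A column with $s$ Gaussian entries is too short by a constant factor with probability $e^{-O(s)}$. Nor is this a defect of one ensemble: a matrix that preserves the norms of all sparse vectors with the optimal number of rows must have dense columns~\cite{NN}.

This raises two questions. Can one sparse random matrix be instance-optimal for all priors? If so, how sparse can it be?

\subsection{Contributions}

We use Count-Sketch with Gaussian weights.

\begin{definition}
Let $M=sb$. An \emph{$(M,s)$-sparse Gaussian matrix} $S\in\R^{M\times n}$ consists of $s$ blocks of $b$ rows. In each block, each column has one nonzero entry, in a uniformly random row and with law $\cN(0,1/s)$. All choices are independent.
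\end{definition}

The case $s=M$ is the usual Gaussian matrix. Our main theorem says that $s=O(\log n)$ already suffices.

\begin{theorem}\label{thm:main}
For every $C_0\ge1$ there is a $C$ with the following property. Let $R$ be any distribution on $\R^n$ and let $0<\delta<1/4$. Let $A\in\R^{m\times n}$ be a fixed or random matrix with $\E\|Au\|^2\le L^2\|u\|^2$ for all $u$. Assume that some decoder, using $A$ at noise level $\sigma$, has error at most $C_0\sigma$ with probability $1-\delta$.

Let $S$ be an $(M,s)$-sparse Gaussian matrix with
\[
s\ge\min\{M,\;C\log(n/\delta)\},
\]
and let $P$ satisfy $\cW_p(R,P)\le C_0\sigma\delta^{1/p}$ for some $p\ge1$. Say that an algorithm \emph{succeeds} if, using $S$ at noise level $\sigma$, it recovers $x^*\sim R$ to within $C\sigma$ with probability $1-O(\delta)$.
\begin{enumerate}
\item[(a)] If $M\ge C\big(m\log(2+L)+\log\frac1\delta\big)$, then posterior sampling with respect to $R$ succeeds. So does a decoder that is given $P$ in place of $R$.
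\item[(b)] If $R$ is supported in a ball of radius $r$ and $M\ge C\big(m\log(1+L^2r^2/\sigma^2)+\log\frac1\delta\big)$, then posterior sampling with respect to $R$ succeeds. So does corrected posterior sampling with respect to $P$ (Definition~\ref{def:corrected}).
\end{enumerate}
\end{theorem}

For a fixed matrix one can take $L^2\le m\|A\|_\infty^2$, and no correction is made when $s=M$. Thus Theorem~1.1 of~\cite{JKDP} follows from the case $s=M$ of part~(b). Theorem~\ref{thm:main} reduces the cost of measuring a signal from $Mn$ to $O(n\log(n/\delta))$. Part~(a) also removes the radius. Dense Gaussian matrices and normalized random samples of an orthonormal basis have $L=1$, so against them the sparse matrix loses only a constant factor, on every prior.

\paragraph{Contribution 1: Upper bound for every sparsity.}
We measure complexity by a local form of the approximate covering number of~\cite{JKDP}, in the spirit of Le Cam's metric dimension~\cite{LeCam}.

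\begin{definition}
A set $\cC\subset\R^n$ has \emph{growth $k\ge1$ at scale $\eta$} if $|\cC\cap\cB(z,\lambda\eta)|\le\lambda^k$ for all $z\in\R^n$ and $\lambda\ge2$. We write $\dim_{\eta,\delta}(R)$ for the least integer $k$ such that $x^*\sim R$ is within $\eta$ of some such set with probability at least $1-\delta$.
\end{definition}

Any set of $2^k$ points has growth $k$. The next theorem therefore also holds with the logarithm of the approximate covering number in place of $\dim$.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Let $\cC$ have growth $k\ge\log(1/\delta)$ at scale $\eta\ge\sigma$, and let $S$ be an $(M,s)$-sparse Gaussian matrix with
\[
M\ge Ck,\qquad s\ge C\min\Big\{k,\Big\lceil\frac{\log(n/\delta)}{\log(M/k)}\Big\rceil\Big\}.
\]
There is a decoder that, for each fixed $x$ within $\eta$ of $\cC$, recovers $x$ from $(S,Sx+\xi)$ to within $C\eta$ with probability $1-\delta$. If $\dim_{\eta,\delta}(R)\le k$, posterior sampling with respect to $R$ has error at most $2C\eta$ with probability $1-4\delta$.
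\end{theorem}

No incoherence between $\cC$ and the coordinate axes is assumed. For example, $\cC$ may be a net of the range of any Lipschitz generative model~\cite{BJPD}. For constant $\delta$ and $\eps$, the theorem gives column sparsity $O(1/\eps)$ with $O(kn^\eps)$ rows.

\paragraph{Contribution 2: Matching lower bound.}
The tradeoff cannot be improved, even by a matrix designed for the prior.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $C_0\ge1$ there is a $c>0$ with the following property. For all integers $k\ge1$ and $n\ge2^{16}k$, there is a distribution $R$ on $\R^n$ with $\dim_{\sigma,0}(R)\le k$ for which the following holds. Let $S$ be any fixed or random matrix with $M\ge2k$ rows, at most $s$ nonzero entries per column, and $\E\|Su\|^2\le\|u\|^2$ for all $u$. If some decoder using $S$ at noise level $\sigma$ has error at most $C_0\sigma$ with probability $1/2$, then
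\[
s\ge c\min\Big\{k,\frac{\log(n/k)}{\log(M/k)}\Big\}.
\]
\end{theorem}

For constant $\delta$, $k\le n^{0.99}$ and $Ck\le M\le n$, the two bounds agree up to constants. The hard prior is recovered from $O(k)$ dense Gaussian measurements, by Theorem~\ref{thm:upper}. Hence the $\log n$ in Theorem~\ref{thm:main} is necessary.

\paragraph{Contribution 3: Robust recovery.}
With a sparse matrix, posterior sampling from a slightly wrong prior can have error $M^{\Omega(1)}\sigma$ (Proposition~\ref{prop:fragile}). We show that the excess error is confined to few coordinates. It can be removed in time $O(ns\log s)$ without reference to the prior (Theorem~\ref{thm:robust}).

\subsection{Related Work}

The closest results are~\cite{JKDP} and its extension to general random matrices by Adcock and Huang~\cite{AH}. The bound in~\cite{AH} multiplies the covering number by a concentration probability for differences of signals. For our ensemble it requires $s$ to be of the order of the log covering number as soon as one such difference is parallel to a coordinate axis. Other extensions treat weaker notions of prior mismatch~\cite{MRI}, sensor placement adapted to the prior~\cite{RHSA}, and one-bit Gaussian measurements~\cite{MWL}.

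Sparse matrices are well understood for sparse signals~\cite{CCF,BGIKS,GLPS,NS}. They have also been studied for structured sparsity~\cite{IR} and for product priors~\cite{BSB}. For general sets, the available tools are embeddings. The sparse Johnson--Lindenstrauss transform~\cite{KN} uses $\Theta(k)$ nonzero entries per column for $e^k$ points at constant distortion. The bounds of Bourgain, Dirksen and Nelson~\cite{BDN} can be smaller, but depend on the position of the set relative to the axes. The lower bounds of Nelson and Nguyen~\cite{NN} show that some such dependence is unavoidable for embeddings. To our knowledge, no earlier result gives recovery for arbitrary priors with the optimal order of rows and polylogarithmic column sparsity.

Our proofs borrow several ideas. Summing failure probabilities over distance shells is classical~\cite{LeCam}, and Indyk and Naor~\cite{IN} use it for Gaussian projections of doubling sets. For dense matrices, this idea and Fano's inequality are enough to remove the radius. We use expansion as in~\cite{BGIKS}, and Gaussian weights inside a hashing scheme as in~\cite{NS}. That a large approximation factor makes sparse recovery cheaper was shown by Price and Woodruff~\cite{PW12}. Rounding to a randomly shifted grid in order to reuse randomness is due to Saks and Zhou~\cite{SZ}. Theorem~\ref{thm:robust} starts from the usual prior-mass argument for posterior contraction~\cite{GGV}. The lower bounds use the channel-capacity method of~\cite{PW11,JKDP}; Wang, Wainwright and Ramchandran~\cite{WWR} gave related bounds for support recovery with sparse random matrices.

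\section{Background and Notation}

Norms are Euclidean, $\cB(z,\rho)$ is a closed ball, logarithms are natural, and $0<\delta<1/2$. Matrices, signals and noise are independent. The approximate covering number $\cov_{\eta,\delta}(R)$ is the least number of $\eta$-balls whose union has $R$-mass at least $1-\delta$. We write $\cW_p$ for the Wasserstein distance. If $\cW_p(R,P)\le\omega\delta^{1/p}$, Markov's inequality gives a coupling of $R$ and $P$ whose two points are within $\omega$ with probability at least $1-\delta$.

For an integer $t\ge1$, let $\tail_t(v)$ be the norm of $v$ after its $t-1$ largest entries in absolute value are set to zero. Thus $\tail_1(v)=\|v\|$. We put $K=3^8$, and $\Lambda_0$ denotes a sufficiently large absolute constant. We do not optimize constants.

After multiplication by $\sqrt s$, the measurements in block $i$ are
\[
y^i=S_ix+w^i,\qquad w^i\sim\cN(0,\tfrac{\sigma^2}{b}I_b),
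\]
where column $j$ of $S_i$ has one entry $g_{ij}\sim\cN(0,1)$. We call the $g_{ij}$ the \emph{weights} and their positions the \emph{hashes}. For a row $a$, let $V_a(v)$ be the sum of $v_j^2$ over the columns $j$ hashed to $a$. We use the following fact repeatedly.

\begin{quote}
(G) Given the hashes, the entries of the vectors $S_iv+w^i$ are independent centered Gaussians with variances $V_a(v)+\sigma^2/b$. In each block these variances sum to $\|v\|^2+\sigma^2$.
\end{quote}

By linearity, a decoder that knows $c$ can compute the measurements of $x-c$.

We also use four standard bounds. First, $\Pr[\chi_d^2\le zd]\le(ez)^{d/2}$. Second, if each of $q$ events has probability at most $p$ given the earlier ones, then at least half occur with probability at most $(4p)^{q/2}$. Third, a random vector in $\R^d$ of mean squared norm $V$, observed in Gaussian noise of variance $v$ per coordinate, has mutual information at most $\frac d2\log(1+\frac V{dv})$ with the observation. Fourth, by Fano's inequality, identifying a uniform element of an $N$-point set with probability $1/2$ requires mutual information at least $\frac12\log N-\log2$. See~\cite{CT} for the last two.

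\section{Upper Bound}

\subsection{Single-Scale Case}

Take $\sigma\le\eta=1$, and suppose first that $\cC$ has $2^k$ points and constant diameter. Let $c^*\in\cC$ be within $1$ of the signal $x$.

We cannot hope to reject every point far from $x$ by the size of its residual. We aim for less, and reject only those $c$ for which $x-c$ is still large after its largest coordinates are deleted. Such a difference involves many independent weights, so a union bound is affordable. Any point that remains differs from $x$ by an approximately sparse vector, and further blocks can recover that vector.

Call a group of $q$ blocks \emph{$t$-expanding} if every nonempty set $H$ of at most $t$ columns meets more than $q|H|/2$ of its rows. Every group is $1$-expanding.

\begin{lemma}[Expansion]\label{lem:expand}
If $b\ge\Lambda t$ and $\Lambda\ge\Lambda_0$, a group of $q$ blocks is $t$-expanding except with probability $2n\Lambda^{-q/4}$. In any $t$-expanding group, every $v$ with $\tail_t(v)\ge\lambda>0$ satisfies
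\[
\sum_a\pi_a\ge\frac{qt}2,\qquad\text{where }\pi_a=\min\{1,\;tV_a(v)/\lambda^2\}.
\]
\end{lemma}

The conclusion holds for all $v$ at once. The union bound over $\cC$ then concerns only the weights, whose failure probabilities decrease with distance.

Let $r_a(c)$ be the entries of the residuals $y^i-S_ic$ in a group of $q$ blocks. We say that $c$ \emph{survives} if
\[
\operatorname{score}(c):=\sum_a\min\{1,\;t\,r_a(c)^2/64\}\le qt/8.
\]

\begin{lemma}[Screening]\label{lem:screen}
Let $\sigma\le1$, let $\cC$ have growth $k$ at scale $1$, and let $c^*\in\cC$ satisfy $\|x-c^*\|\le1$. Fix the hashes of a $t$-expanding group of $q$ blocks. Except with probability $3e^{-qt/16}$, the point $c^*$ survives and every survivor $c\in\cC$ satisfies
\[
\tail_t(x-c)\le K(2+\|x-c\|)^{8k/(qt)}.
\]
\end{lemma}

The second ingredient is a variant of the Count-Sketch decoder that distinguishes wrong answers from missed coordinates. Wrong answers become rarer when we allow a larger approximation factor $\gamma$.

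\begin{lemma}[Correction]\label{lem:correct}
Let $b\ge\Lambda t$, $\Lambda\ge\Lambda_0$, $q\ge4$, $\gamma\ge1$ and $\tau\ge\sigma$, with $\tau>0$. There is an estimator $\hat v$, computed from $q$ blocks in time $O(nq\log q)$, such that the following holds for each fixed $v$ with $\tail_t(v)\le\tau$. Except with probability $n(\gamma\Lambda)^{-q/32}$,
\[
\|\hat v-v\|^2\le20\gamma^2\tau^2+\sum_{j\in E}v_j^2,
\]
where $E$ is a random set containing each $j$ with probability at most $\Lambda^{-q/8}$. In particular, for $\gamma=1$ the error is at most $5\tau$ except with probability $2n\Lambda^{-q/32}$.
\end{lemma}

These lemmas settle the example. Take $q=\Theta(\log(n/\delta))$ and $qt=\Theta(k)$, assuming $k\ge q$. Screen with $q$ blocks and choose any survivor $c$, so that $\tail_t(x-c)=O(1)$. Then apply Lemma~\ref{lem:correct} to $x-c$ with $q$ new blocks. The error is $O(1)$, and the number of rows is $O(qt)=O(k)$.

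\subsection{Going beyond one scale}

Now let $\cC$ be unbounded. If we know $x$ to within $\lambda$, a nearby survivor has a tail bounded by a small power of $\lambda$, and a correction locates $x$ to within $\sqrt\lambda$. One screening group serves all values of $\lambda$. The difficulty is that Lemma~\ref{lem:correct} needs blocks independent of the survivor, and we cannot afford $\log n$ new blocks at every scale. We treat three ranges differently.

\paragraph{Very large scales.}
Expansion makes the matrix injective on sparse vectors, with an exponentially poor condition number. This is enough to locate $x$ to within $(n/\delta)^{O(n)}$ when $\Lambda$ is constant.

\paragraph{Intermediate scales.}
Before choosing a survivor, we round the current estimate to a randomly shifted grid. The result is the cell containing $x$, which does not depend on the blocks that produced the estimate. The same blocks can therefore be used again. Rounding loses a factor $\operatorname{poly}(n/\delta)$, so this works until the error is polynomial.

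\paragraph{Small scales.}
Here we use new blocks, but few of them. To go from $\lambda$ to $\sqrt\lambda$, we may let $\gamma$ be a power of $\lambda$ and miss a polynomially small fraction of the energy. For constant $\Lambda$ this takes
\[
O\Big(\frac{\log(n/\delta)}{\log\lambda}+\log\lambda\Big)
\]
blocks. As $\log\lambda$ is repeatedly halved, both terms form geometric series with sum $O(\log(n/\delta))$. A single step may fail with probability larger than $\delta$, so we check its result and repeat it if necessary.

\begin{lemma}[Norm test]\label{lem:test}
Let $\rho\ge\sigma$, $\rho>0$ and $\Gamma\ge64$. There is a test on $q$ blocks that accepts any fixed $v$ with $\|v\|\le\rho$, and rejects any fixed $v$ with $\|v\|>\Gamma^2\rho$, except with probability $\Gamma^{-q/4}$.
\end{lemma}

This gives the decoder of Theorem~\ref{thm:upper}. We pass to posterior sampling by an observation from~\cite{MRI}.

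\begin{lemma}[\cite{MRI}]\label{lem:double}
If some estimator recovers $x^*\sim R$ to within $\rho$ with probability $1-\delta$, then a sample from the posterior of $R$ given the same data is within $2\rho$ of $x^*$ with probability $1-2\delta$.
\end{lemma}

Indeed, the sample and $x^*$ have the same joint law with the data, so each is within $\rho$ of the estimator with probability $1-\delta$.

\subsection{Distribution mismatch}

The robustness proof of~\cite{JKDP} changes measure at a cost of $e^{O(M)}$. Our failure probabilities are too large to absorb this cost, and the conclusion can be false.

\begin{proposition}\label{prop:fragile}
Fix $\eps>0$. Let $M\to\infty$ with $n=M^3$ and $s\le M^{1/10}$. There are distributions $R$ and $P$, each supported on $e^{o(M)}$ points, with $\cW_\infty(R,P)\le\eps\sigma$ and the following property. With an $(M,s)$-sparse Gaussian matrix, posterior sampling with respect to $P$ has error at least $M^{1/10}\sigma$ with probability at least $1/2-o(1)$.
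\end{proposition}

However, a posterior sample does have a small tail error, so it can play the role of a survivor.

\begin{definition}\label{def:corrected}
If $b<2\Lambda_0$, \emph{corrected posterior sampling} is ordinary posterior sampling. Otherwise it draws $z$ from the posterior of $P$ given the first $\lceil s/2\rceil$ blocks. It then estimates $x^*-z$ from the remaining blocks by Lemma~\ref{lem:correct}, and adds the estimate to $z$. The parameters are $\Lambda=\Lambda_0$, $t=\lfloor b/\Lambda_0\rfloor$, $\gamma=1$, and $\tau$ a sufficiently large constant multiple of $\sigma$.
\end{definition}

\begin{theorem}\label{thm:robust}
For every $C_0\ge1$ there is a $C$ with the following property. Suppose that $\cW_p(R,P)\le C_0\sigma\delta^{1/p}$ and
\[
M\ge C\big(\log\cov_{C_0\sigma,\delta}(R)+\log\tfrac1\delta\big),\qquad s\ge\min\{M,\;C\log(n/\delta)\}.
\]
Then corrected posterior sampling with respect to $P$ recovers $x^*\sim R$ to within $C\sigma$ with probability $1-O(\delta)$.
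\end{theorem}

Appendix~\ref{app:upper} contains the proofs for this section.

\section{Lower Bound}

We need two converses. The first concerns rows: any successful measurement scheme certifies that the prior has small growth.

\begin{lemma}\label{lem:fano}
Let $A\in\R^{m\times n}$ satisfy $\E\|Au\|^2\le L^2\|u\|^2$ for all $u$. Suppose that a decoder using $A$ at noise level $\sigma$ recovers $x^*\sim R$ to within $\rho_0>0$ with probability $1-\delta$. Then there is a set $\cC$ in the support of $R$ such that $x^*$ is within $2\rho_0$ of $\cC$ with probability $1-2\delta$, and
\[
|\cC\cap\cB(z,\rho)|\le4(1+L^2\rho^2/\sigma^2)^m\qquad\text{for all }z\text{ and }\rho.
\]
\end{lemma}

The second converse is Theorem~\ref{thm:lower}. Its prior is uniform on a code of $t$-sparse vectors, with entropy of order $t\log(n/k)$. Such a vector reaches at most $ts$ rows. The measurements can reveal only which rows these are and their noisy values, and this is too little information when $s$ is small. Both converses are proved in Appendix~\ref{app:lower}.

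\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=2C_0\sigma$, and take $\cC$ from Lemma~\ref{lem:fano} with $\rho_0=C_0\sigma$.

(a) For $\lambda\ge2$ we have $4(1+4C_0^2L^2\lambda^2)^m\le\lambda^k$, where
\[
k=\big\lceil2+2m+m\log_2(1+4C_0^2L^2)+\log(1/\delta)\big\rceil.
\]
So $\dim_{\eta,2\delta}(R)\le k$, and Theorem~\ref{thm:upper} gives the claim for posterior sampling.

Growth $k$ at scale $\eta$ implies growth $2k$ at scale $2\eta$. The Wasserstein coupling therefore gives $\dim_{2\eta,3\delta}(P)\le2k$. A decoder that knows $P$ chooses any set $\cC'$ witnessing this inequality. This set has growth $4k$ at scale $4\eta$. By the coupling again, $x^*$ is within $3\eta$ of $\cC'$ with probability $1-4\delta$. Now apply the decoder of Theorem~\ref{thm:upper} to $\cC'$.

(b) Lemma~\ref{lem:fano} gives $\cov_{\eta,2\delta}(R)\le4(1+L^2r^2/\sigma^2)^m$. Apply Theorem~\ref{thm:robust} with $2C_0$ and $2\delta$, and then Lemma~\ref{lem:double}.
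\end{proof}

\section{Conclusion}

Instance-optimal compressed sensing does not require a matrix that preserves the distances between likely signals. One ensemble with $O(\log n)$ nonzero entries per column matches dense Gaussian measurements on every prior, up to constants.

Some questions remain. Our bounds on the sparsity involve $\log n$ and $\log(n/k)$ respectively, so they do not match when $k=n^{1-o(1)}$. We have not shown that the dependence of the sparsity on $\delta$ is optimal. Finally, measuring and correcting are fast, but we make no claim about the time needed to sample from the posterior or to search $\cC$.

\appendix

\section{Upper Bound Proofs}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:expand}}

Fix $H$ with $|H|=h\le t$, and reveal its $qh$ hashes one at a time. Each lands in an occupied row with conditional probability at most $t/b\le1/\Lambda$. If $H$ meets at most $qh/2$ rows, at least half of the hashes do so. This has probability at most $(4/\Lambda)^{qh/2}\le\Lambda^{-qh/4}$. The total failure probability is at most $\sum_{h\ge1}(n\Lambda^{-q/4})^h$. This is at most $2n\Lambda^{-q/4}$ whenever the latter is less than $1$.

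Now suppose that $\tail_t(v)\ge\lambda$. Then
\[
\sum_j\min\{1,\;tv_j^2/\lambda^2\}\ge t.
\]
This is clear if $t$ entries have magnitude at least $\lambda/\sqrt t$. Otherwise the entries below that level have squared norm at least $\lambda^2$, and it holds again. Choose $0\le p_j\le\min\{1,tv_j^2/\lambda^2\}$ with $\sum_jp_j=t$. The vector $p$ is a convex combination of indicators of $t$-element sets. The function
\[
p\longmapsto\sum_a\min\Big\{1,\sum_{j\text{ hashed to }a}p_j\Big\}
\]
is concave, and by expansion it exceeds $qt/2$ at each such indicator. Its value at $p$ is thus at least $qt/2$, and it is at most $\sum_a\pi_a$. \qed

\subsection{Proof of Lemma~\ref{lem:screen}}

By (G), the residuals $r_a(c^*)$ are independent, and their variances sum to at most $2q$. Since $e^z\le1+2z$ on $[0,1]$,
\[
\E\,e^{\operatorname{score}(c^*)}\le\exp\big(2\cdot\tfrac t{64}\cdot2q\big)=e^{qt/16}.
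\]
So $c^*$ survives except with probability $e^{-qt/16}$.

Next fix $c$ with $\tail_t(x-c)\ge\lambda\ge K$, and take $\pi_a$ from Lemma~\ref{lem:expand} for $v=x-c$. By (G), there are independent standard Gaussians $G_a$ with $t\,r_a(c)^2\ge\lambda^2\pi_aG_a^2$. Hence
\[
\operatorname{score}(c)\ge\sum_a\pi_aZ_a,\qquad Z_a=\mathbf 1\{|G_a|\ge8/\lambda\}.
\]
We have $\E\lambda^{-Z_a}\le9/\lambda$. As $\pi_a\le1$, Jensen's inequality gives $\E\lambda^{-\pi_aZ_a}\le(9/\lambda)^{\pi_a}$. Therefore
\[
\Pr[c\text{ survives}]\le\lambda^{qt/8}(9/\lambda)^{qt/2}\le\lambda^{-qt/4},
\]
where the last step uses $\lambda\ge3^8$.

Apply this with $\lambda=K(2+\|x-c\|)^{8k/(qt)}$ to each $c$ that violates the claimed bound. For $l\ge1$, at most $2^{(l+1)k}$ points have $2^l\le2+\|x-c\|<2^{l+1}$. So some violating point survives with probability at most
\[
K^{-qt/4}\sum_{l\ge1}2^{(l+1)k}\,2^{-2kl}\le2K^{-qt/4}\le2e^{-qt/16}. \qed
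\]

\subsection{Proof of Lemma~\ref{lem:correct}}

Put
\[
\nu=\frac{\tau}{\Lambda^{1/4}\sqrt t},\qquad\theta=\frac{\gamma\tau}{\sqrt t},\qquad\Gamma=\frac\theta\nu=\gamma\Lambda^{1/4}.
\]
Fix a column $j$. In block $i$, the row containing $j$ has value $Y_i=g_{ij}v_j+\zeta_i$. The $\zeta_i$ are independent of each other and of $(g_{ij})_{i\le q}$.

Say that $\alpha\in\R$ \emph{fits} if $|Y_i-g_{ij}\alpha|\le\nu$ for at least $q/2$ values of $i$. Each condition describes an interval, so sorting the endpoints finds a fitting $\alpha$ if there is one. Set $\hat v_j=\alpha$ if the value found has $|\alpha|>2\theta$. In all other cases set $\hat v_j=0$.

\paragraph{Missed coordinates.}
Let $E$ be the set of $j$ for which $v_j$ does not fit, and let $H$ index the $t-1$ largest entries of $v$. In a given block, $j$ shares its row with another element of $H$ with probability at most $t/b$. The part of $\zeta_i$ coming from the noise and from columns outside $H$ has second moment at most $2\tau^2/b$. Thus
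\[
\Pr[|\zeta_i|>\nu]\le\frac tb+\frac{2\tau^2}{b\nu^2}\le\frac3{\sqrt\Lambda},
\qquad
\Pr[j\in E]\le\Big(\frac{12}{\sqrt\Lambda}\Big)^{q/2}\le\Lambda^{-q/8}.
\]

\paragraph{Wrong answers.}
Suppose that some $\alpha$ with $|\alpha-v_j|>\theta$ fits. Then there is a set $I$ of $d=\lceil q/2\rceil$ blocks on which
\[
\Big|g_{ij}-\frac{\zeta_i}{\alpha-v_j}\Big|\le\frac1\Gamma.
\]
Condition on $\zeta$, and fix a line through the origin containing $(\zeta_i)_{i\in I}$. The squared distance from $(g_{ij})_{i\in I}$ to this line has law $\chi^2_{d-1}$, and on the event above it is at most $d/\Gamma^2\le2(d-1)/\Gamma^2$. Since $d-1\ge q/4$, a union bound over $I$ bounds the probability by
\[
2^q(2e/\Gamma^2)^{(d-1)/2}\le(48/\Gamma)^{q/4}\le(\gamma\Lambda)^{-q/32}.
\]
We exclude this event for all $n$ columns.

\paragraph{The error.}
If $|v_j|\le\theta$, then $\hat v_j=0$. These coordinates contribute at most $t\theta^2+\tau^2$ to the squared error. At most $t+\tau^2/\theta^2\le2t$ coordinates have $|v_j|>\theta$. Each has error at most $3\theta$ if $j\notin E$, and at most $|v_j|$ if $j\in E$. The total is at most $\tau^2+19t\theta^2+\sum_{j\in E}v_j^2$, as required. The last assertion follows because $E$ is empty except with probability $n\Lambda^{-q/8}$. \qed

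\subsection{Proof of Lemma~\ref{lem:test}}

Accept if $X_i:=\|S_iv+w^i\|^2\le\Gamma^2\rho^2$ for at least half of the blocks. If $\|v\|\le\rho$, Markov's inequality shows that a block violates this condition with probability at most $2/\Gamma^2$.

Suppose that $\|v\|>\Gamma^2\rho$. Given the hashes, the variances $U_a$ in a block sum to more than $\Gamma^4\rho^2$. Hence
\[
\Pr[X_i\le\Gamma^2\rho^2]\le e\,\E e^{-X_i/(\Gamma^2\rho^2)}
=e\prod_a\Big(1+\frac{2U_a}{\Gamma^2\rho^2}\Big)^{-1/2}\le\frac{e}{\sqrt{1+2\Gamma^2}}\le\frac2\Gamma.
\]
In both cases the test errs with probability at most $(8/\Gamma)^{q/2}\le\Gamma^{-q/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

The statement about posterior sampling follows from the first statement and Lemma~\ref{lem:double}. For the first statement, rescale so that $\eta=1$, and fix $c^*\in\cC$ with $\|x-c^*\|\le1$. The set $\cC$ is countable. Fix an enumeration, so that we can speak of the first point with a given property.

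If $s\ge64k$, apply Lemma~\ref{lem:screen} with $t=1$ and $q=s$, and output the first survivor $c$. Except with probability $3e^{-4k}\le\delta$, it exists and satisfies $\|x-c\|\le K(2+\|x-c\|)^{1/8}$. This implies $\|x-c\|\le K^2$.

Assume from now on that $s<64k$, so the hypothesis on $s$ holds through the second term of the minimum. Put
\[
\Lambda=\frac12\sqrt{\frac Mk},\qquad
t=\Big\lceil\frac{\Lambda k}{\lceil s/2\rceil}\Big\rceil,\qquad
Q=1+\Big\lceil\frac{\log(n/\delta)}{\log\Lambda}\Big\rceil,\qquad N=\Lambda^Q.
\]
For $C$ large enough,
\[
\Lambda\ge\Lambda_0,\qquad\lfloor s/2\rfloor\ge7000Q,\qquad N\ge\max\{\Lambda n/\delta,\;7000Q\}.
\]
Also $t\le4\Lambda k/s$, so $b=4\Lambda^2k/s\ge\Lambda t$.

Screen $\cC$ with the first $\lceil s/2\rceil$ blocks. By Lemmas~\ref{lem:expand} and~\ref{lem:screen}, except with probability $2/N+3e^{-\Lambda k/16}\le2/N+\delta/2$, the point $c^*$ survives and every survivor has $\tail_t(x-c)\le K(2+\|x-c\|)^{8/\Lambda}$. Condition on screening data with these properties. Since $\Lambda$ is large, every survivor $c$ satisfies
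\begin{align}
\tail_t(x-c)&\le\lambda^{1/50}&&\text{if }\lambda\ge\Lambda\text{ and }\|x-c\|\le\lambda^2,\label{eq:tail1}\\
\tail_t(x-c)&\le2K&&\text{if }\|x-c\|\le3\Lambda^8.\label{eq:tail2}
\end{align}
The four steps below use disjoint groups of the remaining blocks. If a required point does not exist, or the blocks run out, the decoder outputs $0$.

\paragraph{Step 1: error $N^{20n}$.}
Use $100Q$ blocks. Except with probability $O(1/N)$, the following all hold:
\begin{itemize}
\item the group is $t$-expanding;
\item all its weights have magnitude in $[N^{-3},N^3]$;
\item $\|w^i\|\le N$ and $\|y^i-S_ic^*\|\le N$ in each of its blocks.
\end{itemize}
Let $c$ be the first survivor with $\|y^i-S_ic\|\le N$ in each of these blocks. Write $u=x-c=u_H+u_T$, where $H$ indexes the $t-1$ largest entries. Since $\|S_iu\|\le2N$, each entry of $S_iu_H$ has magnitude at most
\[
2N+N^3\|u_T\|_1\le D:=N^4(1+\|u_T\|).
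\]
By expansion, every nonempty subset of $H$ has an element that is its only member in some row. So we can order $H$ as $j_1,j_2,\dots$ in such a way that $j_l$ lies in a row containing no later element. That row gives
\[
|u_{j_l}|\le N^6\Big(D+\sum_{l'<l}|u_{j_{l'}}|\Big).
\]
By induction, $D+\|u_H\|_1\le(1+N^6)^nD$, and hence $\|u\|\le N^{11n}(1+\|u_T\|)$. If $\|u\|\ge\Lambda$, then \eqref{eq:tail1} gives $\|u_T\|\le\|u\|^{1/50}$. In all cases $\|u\|\le N^{20n}$.

\paragraph{Step 2: error $N^{20}$.}
Let $J=\lceil\log_2n\rceil$ and $\lambda_j=N^{20\cdot2^j}$. Step~1 provides a point $p_J$ within $\lambda_J$ of $x$. For each $j=1,\dots,J$, draw an independent uniformly shifted cubic grid of side $N^3\lambda_j$.

Given $p_j$, let $c_j$ be the first survivor within $N^4\lambda_j$ of the center of the cell containing $p_j$. Estimate $x-c_j$ by Lemma~\ref{lem:correct} with $\gamma=1$ and $\tau=\lambda_j^{1/50}$. Add the estimate to $c_j$ to obtain $p_{j-1}$. All $J$ rounds use the \emph{same} group of $100Q$ blocks.

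For the analysis, define $\bar c_j$ by the same rule as $c_j$, but from the cell containing $x$. It exists because $c^*$ qualifies, and $\|x-\bar c_j\|\le2N^4\lambda_j\le\lambda_j^2$. It depends only on $x$, the grid and the screening data. By \eqref{eq:tail1} and Lemma~\ref{lem:correct}, the correction applied to $\bar c_j$ has error at most $5\lambda_j^{1/50}\le\lambda_{j-1}$, except with probability $2n/N^3$. Also, $\cB(x,\lambda_j)$ lies in a single cell except with probability $2n/N^3$.

Both events hold for all $j$ except with probability $4nJ/N^3\le4/N$. When they do, downward induction gives $c_j=\bar c_j$ and $\|p_{j-1}-x\|\le\lambda_{j-1}$. In particular $\|p_0-x\|\le N^{20}=\Lambda^{20Q}$.

\paragraph{Step 3: error $\Lambda^8$.}
Let $z$ run through the powers of two, from the one in $[20Q,40Q)$ down to $16$. At level $z$ put
\[
\lambda=\Lambda^z,\qquad q_z=32z+\lceil768Q/z\rceil.
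\]
There are at most $6Q$ levels, and $\sum_zq_z\le2700Q$.

A level begins with a point $p$, which should be within $\lambda$ of $x$. Let $c$ be the first survivor within $\lambda+1$ of $p$. An \emph{attempt} consists of two operations, each on $q_z$ new blocks:
\begin{enumerate}
\item Estimate $x-c$ by Lemma~\ref{lem:correct} with $\tau=\lambda^{1/50}$ and $\gamma=\lambda^{1/8}$. Add the estimate to $c$ to obtain $p'$.
\item Test $x-p'$ by Lemma~\ref{lem:test} with $\rho=\lambda^{1/4}$ and $\Gamma=\lambda^{1/8}$.
\end{enumerate}
If the test accepts, pass $p'$ to the next level. Otherwise make another attempt.

Consider an attempt with $\|p-x\|\le\lambda$. Then $\|x-c\|\le3\lambda$, so \eqref{eq:tail1} applies. Call the attempt \emph{faulty} if the exceptional event of Lemma~\ref{lem:correct} or of Lemma~\ref{lem:test} occurs. Given the past, this has probability at most
\[
n\lambda^{-q_z/256}+\lambda^{-q_z/32}\le2N^{-2},
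\]
because $zq_z\ge768Q$. Call it \emph{unlucky} if $\sum_{j\in E}(x-c)_j^2>\lambda^{1/2}/2$. By Markov's inequality, this has conditional probability at most
\[
18\lambda^{3/2}\Lambda^{-q_z/8}\le\Lambda^{2z-q_z/8}\le\Lambda^{-q_z/16}.
\]
Suppose that the attempt is not faulty. If it is accepted, then $\|p'-x\|\le\Gamma^2\rho=\Lambda^{z/2}$, as the next level requires. If it is not unlucky, then
\[
\|p'-x\|^2\le20\lambda^{1/4+1/25}+\lambda^{1/2}/2\le\rho^2,
\]
and it is accepted.

Stop the process at the first faulty attempt, or when the sum of $q_z$ over rejected attempts reaches $32Q$. There are at most $38Q\le N$ attempts, so the first kind of stop has probability at most $2/N$. For given integers $a_z\ge0$, the probability that the first $a_z$ attempts at each level $z$ are made and are unlucky is at most $\Lambda^{-\sum_za_zq_z/16}$. So the second kind of stop has probability at most
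\[
\sum_{(a_z):\ \sum_za_zq_z\ge32Q}\Lambda^{-\sum_za_zq_z/16}
\le\Lambda^{-Q}\prod_z\frac1{1-\Lambda^{-q_z/32}}
\le\frac1N\prod_z\frac1{1-\Lambda^{-z}}\le\frac2N.
\]
If neither occurs, we obtain a point within $\Lambda^8$ of $x$ using at most $2(2700+32)Q\le6000Q$ blocks.

\paragraph{Step 4: constant error.}
Let $c$ be the first survivor within $\Lambda^8+1$ of this point. By \eqref{eq:tail2}, $\tail_t(x-c)\le2K$. A final correction with $\gamma=1$, $\tau=2K$ and $100Q$ new blocks has error at most $10K$, except with probability $2/N$.

The four steps use at most $6300Q$ blocks. The total failure probability is $\delta/2+O(1/N)$, which is at most $\delta$ because $N\ge\Lambda_0/\delta$. \qed

\subsection{Proof of Proposition~\ref{prop:fragile}}

Put $T=\lceil\sqrt M\rceil$, $D=M^{1/8}$ and $\lambda=M^{1/10}\sigma$. Let $\mu$ be uniform on
\[
U=\Big\{\lambda\Big(e_1-\frac DT\sum_{l=1}^Tz_l\Big):z_l\in\{0,\pm e_2,\dots,\pm e_n\}\Big\}.
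\]
Then $|U|\le(2n)^T=e^{o(M)}$, and every element of $U$ has norm at least $\lambda$. Let $x'=\eps\sigma(1,\dots,1)/\sqrt n$. Let $R$ be the equal mixture of $\mu$ and the point mass at $0$, and let $P$ be the equal mixture of $\mu$ and the point mass at $x'$.

We first show that $S$ nearly annihilates some element of $U$. For $j\ge2$ put $\alpha_j=\frac M{n-1}\langle Se_j,Se_1\rangle$. The columns of $S$ are independent, with covariance $I/M$ and $\E\|Se_j\|^4\le3$. Also $\E|\langle Se_j,Se_1\rangle|\le1/b$. Therefore
\[
\E\Big\|Se_1-\sum_{j\ge2}\alpha_jSe_j\Big\|^2\le\frac{3M^2}{n-1},\qquad\E\sum_{j\ge2}|\alpha_j|\le s.
\]
With probability $1-o(1)$, the norm on the left is at most $M^{-1/4}$, we have $\sum_j|\alpha_j|\le D$, and all columns have norm $O(\sqrt{\log M})$.

Following Maurey's sampling argument, draw the $z_l$ independently, equal to $\operatorname{sign}(\alpha_j)e_j$ with probability $|\alpha_j|/D$ and to $0$ otherwise. Then $\frac DT\sum_lSz_l$ has mean $\sum_j\alpha_jSe_j$ and total variance $O(D^2\log M/T)$. So some $u\in U$ has $\|Su\|=O(\lambda M^{-1/8}\sqrt{\log M})=o(\sigma)$.

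Now suppose that $x^*=0$, so that $y=\xi$. By (G), $\|Sx'\|^2$ has mean $\eps^2\sigma^2$ and variance at most $\frac2s(\frac1b+\frac1n)\eps^4\sigma^4$. Hence, with probability $1-o(1)$,
\[
\|y-Sx'\|^2=(1+\eps^2+o(1))\sigma^2,\qquad\|y-Su\|^2=(1+o(1))\sigma^2.
\]
Under $P$, the posterior odds of $u$ against $x'$ are then $\exp(\eps^2M/2-o(M))$. The sample therefore lies in $U$ with probability $1-o(1)$. \qed

\subsection{Proof of Theorem~\ref{thm:robust}}

Rescale so that $\sigma=1$. Let $q\ge s/2$ be the number of blocks used for sampling, and put $t=\max\{1,\lfloor b/\Lambda_0\rfloor\}$. Then $b/(2\Lambda_0)\le t\le b$.

If $b<2\Lambda_0$, then $t=1$ and $q=s\ge M/(2\Lambda_0)$. Otherwise $s<M$, so $s\ge C\log(n/\delta)$. In both cases, for $C$ large, the sampling group is $t$-expanding with probability $1-\delta$, and
\[
q\ge\log(1/\delta),\qquad qb\ge\log(N/\delta),\qquad\text{where }N=\cov_{C_0,\delta}(R).
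\]
Fix hashes for which this group is $t$-expanding.

\paragraph{Prior mass near the signal.}
Couple $x^*\sim R$ and $x'\sim P$ so that $\|x^*-x'\|\le C_0$ with probability $1-\delta$. Split an optimal cover into disjoint cells $U_1,\dots,U_N$ of diameter at most $2C_0$. The numbers $\beta_l=\Pr[x^*\in U_l,\ \|x^*-x'\|\le C_0]$ sum to at least $1-2\delta$, and those below $\delta/N$ sum to at most $\delta$. So with probability $1-3\delta$ the signal lies in a cell with $\beta_l\ge\delta/N$, and then
\[
P(\cB(x^*,3C_0))\ge\delta/N\ge e^{-qb}.
\]
Fix such a signal.

\paragraph{The normalizing constant.}
The posterior is proportional to $e^{-bF(z)/2}P(dz)$, where $F(z)=\sum_{i\le q}\|y^i-S_iz\|^2$. For $z\in\cB(x^*,3C_0)$, the variances in (G) sum to at most $V=10C_0^2$ in each block. Using $\prod_a(1-\alpha_a)\ge1-\sum_a\alpha_a$, we get $\E e^{F(z)/(4V)}\le2^{q/2}$.

Let $\bar F$ be the mean of $F$ under $P$ conditioned on this ball. By Jensen's inequality $\E e^{\bar F/(4V)}\le2^{q/2}$, so $\bar F\le8Vq$ except with probability $e^{-q}\le\delta$. On that event, Jensen's inequality also gives
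\[
\int e^{-bF(z)/2}P(dz)\ge e^{-qb}e^{-b\bar F/2}\ge e^{-41C_0^2qb}.
\]

\paragraph{Points with a large tail.}
Let $\tau=\exp(168\Lambda_0C_0^2)$. Suppose that $\tail_t(x^*-z)\ge\tau$, and take $\pi_a$ from Lemma~\ref{lem:expand} with $\lambda=\tau$. Since $b\ge t$,
\[
1+bV_a(x^*-z)\ge1+\tau^2\pi_a\ge(1+\tau^2)^{\pi_a}\ge\tau^{2\pi_a}.
\]
By (G),
\[
\E e^{-bF(z)/2}\le\prod_a\big(1+bV_a(x^*-z)\big)^{-1/2}\le\tau^{-qt/2}\le e^{-42C_0^2qb}.
\]
Integrate this over such $z$, and divide by the lower bound on the normalizing constant. Apart from the events already excluded, the posterior sample has $\tail_t(x^*-z)\ge\tau$ with probability at most $e^{-qb}\le\delta$.

If $b<2\Lambda_0$, then $\tail_t$ is the norm and we are done. Otherwise $x^*-z$ is independent of the remaining $\lfloor s/2\rfloor$ blocks. Lemma~\ref{lem:correct} gives error at most $5\tau$, except with probability $2n\Lambda_0^{-\lfloor s/2\rfloor/32}\le\delta$. \qed

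\section{Lower Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:fano}}

Let $G$ be the set of points in the support of $R$ on which the decoder succeeds with probability at least $1/2$. By Markov's inequality, $R(G)\ge1-2\delta$. Let $\cC$ be a maximal subset of $G$ with pairwise distances greater than $2\rho_0$. Every point of $G$ is within $2\rho_0$ of $\cC$.

Suppose that $\cC\cap\cB(z,\rho)$ has $N\ge1$ points, and draw $x$ uniformly from them. Rounding the decoder's output to the nearest of these points identifies $x$ with probability at least $1/2$. Since $\E\|A(x-z)\|^2\le L^2\rho^2$, Fano's inequality and the capacity bound give
\[
\tfrac12\log N-\log2\le I(x;y\mid A)\le\tfrac m2\log(1+L^2\rho^2/\sigma^2).
\]
Here we averaged the capacity bound over $A$ using concavity of the logarithm. Rearranging proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

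Put
\[
\ell=\log(n/k),\qquad t=\lceil k/\ell\rceil,\qquad w=\lfloor n/k\rfloor,\qquad\lambda=2C_0e^{t\ell/k}.
\]
Then $\ell\ge16\log2$, $tw\le n$, and $k\le t\ell\le k+\ell$.

\paragraph{The prior.}
A Hamming ball of radius $t/2$ in $\{1,\dots,w\}^t$ has at most $2^tw^{t/2}$ elements. Greedy selection therefore gives a code with pairwise Hamming distances greater than $t/2$ and with $N\ge(\sqrt w/2)^t$ words. Thus $t\ell/4\le\log N\le t\ell$.

Represent each symbol by a coordinate vector of $\R^w$, concatenate, and multiply by $\lambda\sigma/\sqrt t$. This gives $N$ vectors in $\R^n$ that are $t$-sparse, have norm $\lambda\sigma$, and are more than $\lambda\sigma$ apart. Let $R$ be uniform on them.

A ball of radius $\lambda'\sigma$ contains at most one of these vectors if $\lambda'\le\lambda/2$. Otherwise it contains at most $e^{t\ell}\le(\lambda')^k$. Hence $\dim_{\sigma,0}(R)\le k$.

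\paragraph{Information in the measurements.}
Error at most $C_0\sigma$ identifies the signal, so Fano's inequality gives
\[
I(x^*;y\mid S)\ge t\ell/8-\log2\ge t\ell/16.
\]
Let $h=ts$ and $\eps=h/k$, and let $\eps_0\in(0,1)$ be a small constant depending on $C_0$. Suppose first that $\eps\ge\eps_0$. Since $t\le2\max\{1,k/\ell\}$, we get $s\ge\frac{\eps_0}2\min\{k,\ell\}$. This proves the claim, because $\log(M/k)\ge\log2$.

Suppose now that $\eps<\eps_0$, so $h<M$. The vector $Sx^*$ is supported in a set $U$ of exactly $h$ rows, which we choose as a function of $(S,x^*)$. Given $S$ and $U$, the other rows contain only noise. Since $\E\|Sx^*\|^2\le\lambda^2\sigma^2$,
\begin{align*}
I(x^*;y\mid S)&\le H(U\mid S)+I(x^*;y\mid S,U)\\
&\le h\log\frac{eM}h+\frac h2\log\Big(1+\frac{M\lambda^2}h\Big)\\
&\le\frac32h\log\frac Mk+\eps k\Big(\frac32\log\frac1\eps+2+\log(2eC_0)\Big)+\eps\ell.
\end{align*}
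The last line uses $\log\lambda\le\log(2eC_0)+\ell/k$. Both $k$ and $\ell$ are at most $t\ell$, so for $\eps_0$ small the last two terms sum to at most $t\ell/32$. It follows that $\frac32ts\log(M/k)\ge t\ell/32$, that is,
\[
s\ge\frac{\log(n/k)}{48\log(M/k)}. \qed
\]

\end{document}
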